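\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cut}{\operatorname{cut}}

\title{Hardness of Lifted Disjoint Paths by a Single Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the lifted disjoint paths problem is NP-hard, both when all lifted edges have negative cost and when all have positive cost.
Hor\v{n}\'akov\'a, Henschel, Rosenhahn and Swoboda proved these statements by two unrelated reductions, from integer multicommodity flow and from 3-SAT.
We obtain both from maximum cut, on one flow network that depends only on the number of vertices of the input graph.
A path through this network is a bipartition of the vertices, and for either sign its cost is exactly minus the size of the cut.
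\end{abstract}

\section{Introduction}

Node-disjoint paths of minimum cost in an acyclic network can be found in polynomial time by minimum cost flow.
Motivated by multiple object tracking, Hor\v{n}\'akov\'a et al.~\cite{HHRS} added \emph{lifted edges} to this model.
The cost of a lifted edge is paid whenever the flow connects its two endpoints, however far apart they are.
Their main complexity result says that this makes the problem NP-hard, even if the lifted costs are all negative or all positive.

Our contribution is a simpler proof of this result.
We recall the problem in Section~\ref{sec:formulation} and state the two theorems in Section~\ref{sec:complexity}.
The complete proof is in Appendix~\ref{sec:proofs}.

Two observations make the proof short.
First, the hardness does not need several competing paths, so we use a network with room for only one.
Second, on this network the sign of the lifted edges is immaterial: rewarding the edges of a graph that are cut and penalizing those that are not cut give objectives that differ by a constant.

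\section{Related Work}

\paragraph{Lifted disjoint paths.}
The negative case is proved in~\cite{HHRS} from integer multicommodity flow~\cite{EIS}.
That proof passes to a line graph, creates a source node for each unit of demand, and translates between flows and families of disjoint paths in both directions.
The positive case is proved from 3-SAT, with one layer per clause.
Contradictory literals are kept apart by missing base edges in adjacent layers and by expensive lifted edges otherwise.
Ganian, Hamm and Ordyniak~\cite{GHO} later mapped the complexity of the model under bounds on the number of frames, the number of objects, the branching degree and the treewidth.
Their proofs were not available to us, so the comparison below does not cover them, and we claim no priority for hardness on restricted networks.

\paragraph{Paths with pairs of nodes.}
The single-path analogues of the two cases have been studied separately.
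Gabow, Maheshwari and Osterweil~\cite{GMO} showed that it is NP-complete to decide whether some path avoids given forbidden pairs.
Beerenwinkel et al.~\cite{BBBDP} showed that it is NP-hard to find a path containing as many required pairs as possible.
They reduce from $h$-clique, using $h$ copies of the vertex set.
After adding a node through which all paths must pass, their reduction also gives the negative case.

\paragraph{Quadratic costs on paths.}
Representing each variable by a local choice of route is a standard device.
Hu and Sotirov~\cite{HS} use a chain of parallel arcs to reduce quadratic assignment to the quadratic shortest path problem.
Woods and Punnen~\cite{WP} encode binary quadratic programs in this way in quadratic tour problems.
Our network is an instance of the same device.
Shifting a constant between pairwise and linear costs is likewise a standard reparametrization.

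\paragraph{Contribution w.r.t.\ existing proofs.}
We combine these two standard ideas to treat both signs at once.
One network and one count replace the two reductions of~\cite{HHRS}.
No flows have to be decomposed and no penalties have to be calibrated.
Unlike in the reductions from 3-SAT and clique, every path encodes a valid solution of the input problem, so there is no consistency to enforce.

\section{Problem Formulation}
\label{sec:formulation}

We use the model of~\cite{HHRS}.

\paragraph{Flow network and lifted graph.}
The \emph{flow network} is a directed acyclic graph $G=(V,E)$ with a source $s$ and a sink $t$, in which every node lies on an $st$-path.
Its edges are the \emph{base edges}.
The \emph{lifted graph} is a directed acyclic graph $G'=(V\setminus\{s,t\},E')$.

A \emph{feasible solution} is a possibly empty set of $st$-paths in $G$, no two of which share a node other than $s$ and $t$.
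Let $x\in\{0,1\}^V$ and $y\in\{0,1\}^E$ indicate the nodes and base edges that it uses.
A lifted edge $vw\in E'$ is \emph{active} if the used base edges contain a path from $v$ to $w$.
Let $y'\in\{0,1\}^{E'}$ indicate the active lifted edges.

\paragraph{Optimization problem.}
For costs $c\in\mathbb{R}^E$, $c'\in\mathbb{R}^{E'}$ and $\omega\in\mathbb{R}^V$, the \emph{lifted disjoint paths problem} asks for
\begin{equation}
\label{eq:ldp}
\min\ \langle c,y\rangle+\langle c',y'\rangle+\langle \omega,x\rangle
\end{equation}
over all feasible solutions.

\section{Complexity}
\label{sec:complexity}

The first sentences of the next two theorems are Theorems~1 and~2 of~\cite{HHRS}.
The second sentences record what our instances look like.

\begin{theorem}
\label{thm:neg}
Problem~\eqref{eq:ldp} is NP-hard when every lifted edge has negative cost.
This holds even if all lifted costs are $-1$ and all other costs are $0$.
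\end{theorem}

\begin{theorem}
\label{thm:pos}
Problem~\eqref{eq:ldp} is NP-hard when every lifted edge has positive cost.
This holds even if all lifted costs are $+1$ and the only other nonzero costs are on two base edges leaving $s$.
\end{theorem}

Some negative cost is unavoidable in Theorem~\ref{thm:pos}, since otherwise the empty solution is optimal.
All costs in the reduction are integers of polynomial magnitude, so both problems are strongly NP-hard.
The only external result used is the NP-completeness of unweighted maximum cut~\cite{GJS}.

\section{Conclusion}

Both sign restrictions of the lifted disjoint paths problem contain maximum cut, with the objective unchanged up to sign.
They do so on a series-parallel network with in- and out-degrees at most two, where a solution has at most one path.
The interaction of a single path with itself therefore already accounts for NP-hardness.

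\appendix
\section{Appendix: Proofs for Section~\ref{sec:complexity}}
\label{sec:proofs}

\paragraph{Maximum cut.}
Let $H$ be a simple undirected graph with vertices $1,\dots,n$, where $n\ge2$, and with $m$ edges.
For $z\in\{0,1\}^n$, let $\cut(z)$ be the number of edges $ij$ of $H$ with $z_i\ne z_j$.
Given $H$ and an integer $K$, it is NP-complete to decide whether $\max_z\cut(z)\ge K$~\cite{GJS}.

\begin{lemma}
\label{lem:reduction}
From $H$ one can construct in polynomial time instances $I^-$ and $I^+$ of~\eqref{eq:ldp}, of the forms described in Theorems~\ref{thm:neg} and~\ref{thm:pos} respectively, whose optimal values both equal $-\max_z\cut(z)$.
\end{lemma}

\begin{proof}
The two instances share their flow network (Figure~\ref{fig:reduction}).
\begin{itemize}
\item Take nodes $s=u_0,u_1,\dots,u_n=t$.
For $i=1,\dots,n$ and $a\in\{0,1\}$, add a node $v_i^a$ and base edges $u_{i-1}\to v_i^a\to u_i$.
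\item In $I^-$, each edge $ij$ of $H$ with $i<j$ gives the lifted edges $v_i^0v_j^1$ and $v_i^1v_j^0$, of cost $-1$.
\item In $I^+$, it gives instead the lifted edges $v_i^0v_j^0$ and $v_i^1v_j^1$, of cost $+1$.
The two base edges leaving $s$ cost $-m$ each.
\item All other costs are $0$.
\end{itemize}
There are $3n+1$ nodes, $4n$ base edges and $2m$ lifted edges.
Both graphs are acyclic, and every node lies on an $st$-path.

The $st$-paths are exactly
\[
P_z=(u_0,\,v_1^{z_1},\,u_1,\,v_2^{z_2},\,\dots,\,v_n^{z_n},\,u_n),\qquad z\in\{0,1\}^n .
\]
They all contain $u_1\notin\{s,t\}$, so a nonempty feasible solution is a single path $P_z$.
In this solution, a lifted edge $v_i^av_j^b$ is active if and only if $z_i=a$ and $z_j=b$.
Thus $I^-$ has one active lifted edge for each edge of $H$ that $z$ cuts, and $I^+$ has one for each edge that $z$ does not cut.
The cost of $P_z$ is therefore
\[
-\cut(z)\quad\text{in }I^-,
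\qquad
-m+\bigl(m-\cut(z)\bigr)=-\cut(z)\quad\text{in }I^+ .
\]
The empty solution costs $0\ge-\cut(z)$, so both optimal values are $-\max_z\cut(z)$.
\end{proof}

\begin{figure}[ht]
\centering
\tikzset{nd/.style={circle,draw,inner sep=0pt,minimum size=5.5mm,font=\scriptsize}}
\newcommand{\chain}{%
\node[nd] (u0) at (0,0) {$s$};
\node[nd] (u1) at (2,0) {$u_1$};
\node[nd] (u2) at (4,0) {$u_2$};
\node[nd] (u3) at (6,0) {$t$};
\foreach \k/\prev/\xx in {1/0/1,2/1/3,3/2/5}{
  \node[nd] (a\k) at (\xx,1.1) {$v_{\k}^1$};
  \node[nd] (b\k) at (\xx,-1.1) {$v_{\k}^0$};
  \draw[->] (u\prev)--(a\k); \draw[->] (a\k)--(u\k);
  \draw[->] (u\prev)--(b\k); \draw[->] (b\k)--(u\k);}}
\begin{tikzpicture}[baseline,scale=0.8,>=latex,font=\scriptsize]
\chain
\draw[->,blue,dashed] (a1)--node[pos=0.2,above]{$-1$}(b3);
\draw[->,blue,dashed] (b1)--node[pos=0.2,below]{$-1$}(a3);
\end{tikzpicture}\qquad
\begin{tikzpicture}[baseline,scale=0.8,>=latex,font=\scriptsize]
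\chain
\node at (0.1,0.75) {$-m$};
\node at (0.1,-0.75) {$-m$};
\draw[->,blue,dashed] (a1) to[bend left=30] node[above]{$+1$} (a3);
\draw[->,blue,dashed] (b1) to[bend right=30] node[below]{$+1$} (b3);
\end{tikzpicture}
\caption{The instances $I^-$ (left) and $I^+$ (right) for $n=3$. The dashed lifted edges come from an edge between vertices $1$ and $3$ of $H$. Unlabeled edges cost $0$.}
\label{fig:reduction}
\end{figure}

\begin{proof}[Proof of Theorems~\ref{thm:neg} and~\ref{thm:pos}]
By Lemma~\ref{lem:reduction}, $H$ has a cut with at least $K$ edges if and only if the optimal value of $I^-$ is at most $-K$.
The same holds for $I^+$.
\end{proof}

This completes the proof.
The following remark is not needed for it, but shows that the NP-completeness of 3-SAT~\cite{Cook} can serve as the only external result instead.

\begin{remark}
\upshape
Given clauses $C_1,\dots,C_k$ with $k\ge2$, use the same chain with one node between $u_{i-1}$ and $u_i$ for each literal of $C_i$.
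A nonempty solution picks one literal from each clause.
Let $q$ be the number of pairs $i<j$ whose picked literals are complementary.
A set of literals can be made true simultaneously exactly when it has no complementary pair, so the formula is satisfiable if and only if some path has $q=0$.
Consider two choices of lifted edges, always directed from an earlier clause to a later one, with all unspecified costs $0$.
\begin{itemize}
\item Join all non-complementary pairs at cost $-1$. A path then costs $q-\binom k2$.
\item Join all complementary pairs at cost $+1$, and let the edges leaving $s$ cost $-1$. A path then costs $q-1$.
\end{itemize}
The empty solution costs $0$, so the optimal value is $-\binom k2$, respectively $-1$, if and only if the formula is satisfiable.
The second choice is in essence the 3-SAT reduction of~\cite{GMO,HHRS}, and the first is its complement.
\end{remark}

\end{document}
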